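# RARE-EVENT SIMULATION FOR LOWER TAILS OF DYNAMIC PROGRAMS WITH INDEPENDENT WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability $p$ that the optimal value of a 0/1 minimization problem with independent random weights is at most a given threshold. With lognormal weights, this event is a union of convex rare-event sets, usually exponentially many. We show that every pure dynamic program for the problem, meaning one that uses only minima and additions, can be converted into a simulation algorithm for $p$. If the program is incremental, as the Bellman–Ford recursion is, relative error $\varepsilon$ is achieved at a cost polynomial in the program size, $1/\varepsilon$, and $\log(1/p)$. For arbitrary pure dynamic programs, the dependence on the size is quasi-polynomial. The weights may have any independent distributions on $[0,\infty)$ whose quantiles can be evaluated, and the program may read each weight many times. Both guarantees extend to the worst-case probability over a Wasserstein ball. If a solution may use a weight twice, estimation is NP-hard even for incremental programs.

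## 1 INTRODUCTION

Many rare events say that a combinatorial problem with random data has an unusually good solution. Examples are a fast route through a transportation network (Frank 1969), a surviving connection in an unreliable network (Valiant 1979), and, after a change of sign, a long critical path in a project (Hagstrom 1988). Computing such probabilities exactly is #P-hard, even for simple continuous weight distributions (Ando 2026).

Ahn and Zheng (2023) treat the first example, with lognormal travel times, as a union of convex Gaussian rare-event sets, one for each route. Their conditional importance sampler has bounded relative error on a fixed network, and they also use it to estimate a distributionally robust bound. Like the union estimator of Karp et al. (1989), however, it works through the list of sets in the union, which is exponentially long in a large network. The deterministic problem has no such difficulty, because dynamic programming finds the best route without listing the routes. We ask whether this advantage always carries over from optimization to rare-event simulation.

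Our main result (Theorem 2) answers this question for independent weights and pure dynamic programs solving 0/1 minimization problems, the model studied in Jukna (2023). Every incremental program yields a polynomial-time estimator, and every other program yields a quasi-polynomial one. We assume nothing about the program beyond the correctness of its output. Theorem 3 gives the same guarantees for the distributionally robust probability. The cost grows polynomially in $\log(1/p)$, so these results complement bounded relative error on a fixed instance and do not imply it.

Two lines of work are closest to ours. The first consists of counting algorithms for automata (Arenas et al. 2021) and for grammars and decomposable circuits (Gore et al. 1997; Meel and de Colnet 2024). These rely on the parts of a solution being determined by disjoint sets of variables. For such Boolean circuits, Meel and de Colnet (2024) obtain polynomial time where our general bound is quasi-polynomial. Disjointness fails, however, already for the Bellman–Ford recursion.

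The second line concerns two-terminal reliability. Feng and Guo (2024) treat acyclic graphs, and Feng et al. (2026) settle the general case with an algorithm based on graph exploration. Theorem 2 contains the existence of that approximation scheme as the case of one particular program with two-valued weights, although with a much worse running time.

A general program offers neither disjoint variables nor a graph whose exploration separates a partial solution from its completion. Our main tool is a transport inequality (Lemma 2) that needs neither. It removes the conditioning on the completion by random thinning, and it deforms one thinning continuously into the next. The thinning is the transformation of Rosenblatt (1952), combined with the inequality of Harris (1960). The sampler is a form of simulated tempering (Marinari and Parisi 1992). Learning the weights of subproblems follows Jerrum et al. (2004), whose approach was brought to reliability in the first version of Feng et al. (2026). Unlike those analyses, ours does not require the Markov chain to mix.

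Section 2 formulates the problem. Section 3 solves a version with binary inputs, and Section 4 reduces dynamic programs to it. Section 5 treats distributional uncertainty. Section 6 gives examples and the hardness result, and Section 7 concludes.

## 2 PROBLEM FORMULATION

Let $\mathscr F$ be a nonempty family of subsets of $\{1,\dots,n\}$, with a real constant $c_S$ for each $S\in\mathscr F$. Define

$$f(\mathbf w)=\min_{S\in\mathscr F}\Big(c_S+\sum_{e\in S}w_e\Big).\tag{1}$$

Given a random vector $\mathbf W$ and $\gamma\in\mathbb R$, we want to estimate $p=\mathsf P(f(\mathbf W)\le\gamma)$. If $W_e=\exp(\mu_e+\sigma_eX_e)$ with $\mathbf X$ standard normal, each $S$ contributes one convex set of values of $\mathbf X$ to this event.

A *pure dynamic program* of size $G$ is a sequence of $G$ gates. Each gate is a variable $w_e$, a real constant, or the minimum or sum of two earlier gates. The last gate is the output. The program is *incremental* if every sum has a variable or a constant as one of its inputs. Let $I$ be either $[0,\infty)$ or $\mathbb R$. We impose two conditions.

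- (A1) $W_1,\dots,W_n$ are independent and take values in $I$, and their quantile functions $q_1,\dots,q_n$ can be evaluated.
- (A2) We are given a pure dynamic program whose output equals $f(\mathbf w)$ for all $\mathbf w\in I^n$.

The family $\mathscr F$ is not part of the input, and intermediate gates need not compute functions of the form (1). We charge unit cost for arithmetic operations, square roots, comparisons, uniform random numbers, and evaluations of the given functions. Throughout, $\varepsilon,\lambda,\delta\in(0,1/4]$.

**Definition 1** A number $\widehat p$ is an *$(\varepsilon,\lambda)$-estimate* of $p$ if $|\widehat p-p|\le\varepsilon p+\lambda$.

Our costs are polynomial in $\log(1/\lambda)$, which gives relative accuracy whenever $p>0$. To see this, run the estimator with $\lambda=2^{-j}$ and failure probability $\delta2^{-j}$ for $j=2,3,\dots$, and stop when $\lambda\le\varepsilon\widehat p$. With probability at least $1-\delta$, this stops by the time $\lambda\le\varepsilon p/4$, and the output has relative error at most $3\varepsilon$.

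## 3 ADAPTIVE SAMPLING FOR LABELED NETWORKS

A *labeled network* is a directed acyclic multigraph with $N$ nodes, $M$ arcs, a source $\mathsf s$, and a sink $\mathsf t$. Each arc has a real length and at most one label from $\{1,\dots,m\}$. A label may occur on many arcs. For a path $B$, write $|B|$ for its length and $S(B)$ for its set of labels. We call $B$ *simple* if no label occurs on it twice.

A path $B$ is *open* in $x\in\{0,1\}^m$ if $x_j=1$ for all $j\in S(B)$. Let $\mu$ be the product measure with $\mu(x_j=1)=\theta_j\in[1/4,1/2]$. Let $D_g(x)$ be the least length of an open path from node $g$ to $\mathsf t$, or $\infty$ if there is none, and put $F_g(d)=\mu(D_g\le d)$. In this section, the target set and its probability are

$$A=\{D_{\mathsf s}\le\gamma\},\qquad p=\mu(A).$$

We assume the following shortcut property.

- (A3) For every $\mathsf s$–$\mathsf t$ path $B$, there is a simple $\mathsf s$–$\mathsf t$ path $B'$ with $S(B')\subseteq S(B)$ and $|B'|\le|B|$.

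We also assume $p\le1/4$. This loses no generality, since prepending two zero-length arcs with new labels of probability $1/2$ divides $p$ by four.

### 3.1 The Algorithm

Let $L=\lceil\log_2(1/\lambda)\rceil$. The algorithm keeps a threshold $\tau_{g,\ell}\in\mathbb R\cup\{\infty\}$ for each node $g$ and each level $\ell=1,\dots,L$. Put

$$k(y,\ell)=\#\{g: D_g(y)<\tau_{g,\ell}\}.$$

The states of our Markov chain are a root $o$ and the pairs $(y,\ell)$ with $k(y,\ell)\ge1$. Their unnormalized masses are

$$\pi(o)=1,\qquad \pi(y,\ell)=2^\ell\mu(y)k(y,\ell).$$

From $v=(y,\ell)$, the chain chooses one of $m+2$ proposals uniformly: flip one coordinate of $y$, raise $\ell$ by one, or lower $\ell$ by one. It accepts a proposal $v'$ with probability $\min\{1,\pi(v')/\pi(v)\}$, where non-states have mass zero. The exception is that lowering from level 1 proposes $o$, which is accepted with probability $1/(2k(y,1))$. From $o$, with probability $1/(m+2)$, the chain draws $y\sim\mu$ and moves to $(y,1)$ if this is a state. Otherwise it stays at $o$. The resulting transition matrix $P$ is reversible with respect to $\pi$.

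A *run* follows $P$ and stops with probability $1/(T+1)$ before each step. The parameters are $\eta=\varepsilon/7$ and

$$T=\Big\lceil\Big(\frac{400(m+2)^2MNL}{\eta}\Big)^2\Big\rceil,\qquad R=528(T+1)(m+2)N^2L,\qquad Q=\Big\lceil\frac{2R^2}{\eta^2}\log\frac{2NLR^2}{\delta}\Big\rceil.$$

---

**Algorithm 1** Adaptive Level Sampling

Set all thresholds to $\infty$. Repeat the following round at most $R^2$ times, and return 0 if no round returns a value.

1. Perform $Q$ independent trials. In each trial, make a run from $o$ and let $v$ be its endpoint. If $v\ne o$, make $R$ independent runs from $v$. If the $i$th of these is the first to end at $o$, keep $v$ with probability $i/(Rk(v))$. In all other cases, keep nothing.
2. For a set $\Sigma$ of pairs $(y,\ell)$, let $\widehat\nu(\Sigma)$ be $R/Q$ times the number of trials that kept a state in $\Sigma$.
3. If $\widehat\nu\{(y,\ell):D_g(y)<\tau_{g,\ell}\}\ge4$ for some fixed $(g,\ell)$, choose one such pair. Replace $\tau_{g,\ell}$ by an observed median of $D_g$ among the kept states in this set, and start a new round.
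4. Otherwise, return $\widehat p=\max\big\{0,\ \max_\ell 2^{-\ell}\big(\widehat\nu(A\times\{\ell\})-\eta\big)\big\}$.

---

**Theorem 1** Consider a labeled network satisfying (A3), with all $\theta_j\in[1/4,1/2]$ and $p\le1/4$. With probability at least $1-\delta$, Algorithm 1 returns $\widehat p$ with $(1-\varepsilon)p-\lambda\le\widehat p\le p$. Its expected cost is polynomial in $N$, $M$, $m$, $1/\varepsilon$, $\log(1/\lambda)$, and $\log(1/\delta)$.

### 3.2 A Transport Inequality

We first describe the thinning. Let $\omega:\{0,1\}^m\to[0,1]$ be nondecreasing, and let $\omega(x)>0$. For each $j$ with $x_j=1$, define

$$\kappa_j(x)=\frac{\mathsf E_\mu[\omega\mid x_1,\dots,x_{j-1}]}{\mathsf E_\mu[\omega\mid x_1,\dots,x_j]}\in(0,1].\tag{2}$$

Retain each such coordinate independently with probability $\kappa_j(x)$, and otherwise set it to zero. Let $K_\omega(x,y)$ be the probability that the result is $y$. Always $y\le x$, and coordinates on which $\omega$ does not depend are unchanged.

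**Lemma 1** For every $y$, we have $\sum_{x:\,\omega(x)=1}\mu(x)K_\omega(x,y)\le\mathsf E_\mu[\omega]\,\mu(y)$.

*Proof of Lemma 1.* Draw $X$ from $\omega\mu/\mathsf E_\mu[\omega]$ and thin it to $Y$. Given $(X_i,Y_i)_{i<j}$, the probability that $X_j=1$ is $\theta_j/\kappa_j$, so the probability that $Y_j=1$ is $\theta_j$. Hence $Y\sim\mu$. Restricting to $\omega(X)=1$ gives the inequality. □

Next, define the nested sets

$$\mathscr H_\ell=\{y: F_g(D_g(y))<2^{-\ell}\text{ for some }g\},\qquad \ell=1,\dots,L,$$

and let $\mathscr H_0=\{0,1\}^m$. Since $\mu(F_g(D_g)<a)\le a$ for all $a>0$,

$$2^\ell\mu(\mathscr H_\ell)\le N.\tag{3}$$

Let $\phi$ be a real function on $\{o\}\cup\{(y,\ell):1\le\ell\le L,\ y\in\mathscr H_\ell\}$, and write $\phi(y,0)=\phi(o)$. Let $y^j$ denote $y$ with coordinate $j$ set to zero. The variations of $\phi$ between levels and within levels are

$$V_1(\phi)=\sum_{\ell=1}^L\sum_{y\in\mathscr H_\ell}2^\ell\mu(y)\,|\phi(y,\ell)-\phi(y,\ell-1)|,$$

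$$V_2(\phi)=\sum_{\ell=1}^L\sum_{y\in\mathscr H_\ell}2^\ell\mu(y)\sum_{j:\,y_j=1,\ y^j\in\mathscr H_\ell}|\phi(y,\ell)-\phi(y^j,\ell)|.$$

**Lemma 2** Suppose that (A3) holds and $2^{-L}\le p\le1/4$. Let $\ell^\star$ be the largest integer with $2^{\ell^\star}p<1$. Then $1\le\ell^\star<L$, $A\subseteq\mathscr H_{\ell^\star}$, and every $\phi$ satisfies

$$\sum_{x\in A}\mu(x)\,|\phi(x,\ell^\star)-\phi(o)|\le56\,mMp\,\big(V_1(\phi)+V_2(\phi)\big).\tag{4}$$

*Proof of Lemma 2.* The bounds on $\ell^\star$ are immediate. The inclusion holds because $F_{\mathsf s}(D_{\mathsf s}(x))\le p<2^{-\ell^\star}$ on $A$.

*Step 1: cells and completions.* Order the paths from a node $g$ to $\mathsf t$ by length, then by number of labeled arcs, and then lexicographically by their arc sequences. Call the first open path the *best* one. Every suffix of a best path is the best path from its own initial node. By (A3), the best path from $\mathsf s$ is simple, since the shortcut of a non-simple path has fewer labeled arcs.

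For a simple path $B$ from $g$ to $\mathsf t$, define

$$\mathscr K(B)=\{x: B\text{ is the best open path from }g\},$$

$$\mathscr C(B)=\{x:\text{some open }\mathsf s\text{–}g\text{ path has no label in }S(B)\text{ and length at most }\gamma-|B|\}.$$

For fixed $g$, the cells $\mathscr K(B)$ are disjoint. A point of $\mathscr K(B)$ stays in it when coordinates outside $S(B)$ are lowered. The event $\mathscr C(B)$ is increasing and does not depend on the coordinates in $S(B)$.

Harris's inequality states that increasing events are positively correlated under a product measure. Since $\mathscr C(B)\cap\{D_g\le|B|\}\subseteq A$, it gives

$$\mu(\mathscr C(B))\,F_g(|B|)\le p.$$

Let $\ell(B)$ be the largest integer $\ell\ge0$ with $2^\ell p<\mu(\mathscr C(B))$, or 0 if there is none. Then $\ell(B)<L$ and

$$\mathscr K(B)\subseteq\mathscr H_{\ell(B)},\qquad \mu(\mathscr C(B))\le2^{\ell(B)+1}p.\tag{5}$$

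Suppose that a simple path $B'=aB$ consists of an arc $a$ followed by $B$. If $a$ has no label, then $\mathscr C(B')\subseteq\mathscr C(B)$. If it has label $j$, then $\mathscr C(B')\cap\{x_j=1\}\subseteq\mathscr C(B)$, and the two intersected events are independent. In both cases,

$$\mu(\mathscr C(B'))\le4\mu(\mathscr C(B)),\qquad \mathscr K(B')\subseteq\mathscr K(B).\tag{6}$$

*Step 2: a telescoping sum.* Fix $x\in A$ and its best path from $\mathsf s$. This path is simple, so $x\in\mathscr K(B)\cap\mathscr C(B)$ for each of its suffixes $B$. Write $K_B$ for the thinning kernel of $\mathbb 1_{\mathscr C(B)}$, and put

$$\Phi_B(x)=\sum_yK_B(x,y)\phi(y,\ell(B)).$$

For the whole path, $\mathscr C(B)$ is the entire cube, so $\Phi_B(x)=\phi(x,\ell^\star)$. For the empty path at $\mathsf t$, we have $\mathscr C(B)=A$, so $\Phi_B(x)=\phi(o)$.

For $B'=aB$, let $A(a,B)$ be the set of $x\in A$ whose best path has $B'$ as a suffix. Define

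$$\Psi_{a,B}(x)=\sum_yK_{B'}(x,y)\phi(y,\ell(B)).$$

The left side of (4) is then at most

$$\sum_{a,B}\ \sum_{x\in A(a,B)}\mu(x)\big(|\Phi_{B'}(x)-\Psi_{a,B}(x)|+|\Psi_{a,B}(x)-\Phi_B(x)|\big).\tag{7}$$

*Step 3: changing the level.* Let $\ell_-$ and $\ell_+$ be the smaller and the larger of $\ell(B)$ and $\ell(B')$. For $x\in A(a,B)$, the law $K_{B'}(x,\cdot)$ is supported on $\mathscr K(B')$, which lies in $\mathscr K(B)\cap\mathscr H_{\ell_+}$. By (5) and (6), $\mu(\mathscr C(B'))\le8p2^{\ell_-}$. Lemma 1 therefore yields

$$\sum_{x\in A(a,B)}\mu(x)|\Phi_{B'}(x)-\Psi_{a,B}(x)|\le4p\sum_{\ell=\ell_-+1}^{\ell_+}\ \sum_{y\in\mathscr K(B)\cap\mathscr H_\ell}2^\ell\mu(y)|\phi(y,\ell)-\phi(y,\ell-1)|.$$

For each arc $a$, the cells $\mathscr K(B)$ that occur are disjoint. Thus the first differences in (7) contribute at most $4Mp\,V_1(\phi)$.

*Step 4: changing the thinning.* Put $\ell=\ell(B)$. The second difference in (7) vanishes if $\ell=0$, so assume $\ell\ge1$. For $\xi\in[0,1]$, let

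$$\omega_\xi=(1-\xi)\mathbb 1_{\mathscr C(B')}+\xi\mathbb 1_{\mathscr C(B)}.$$

This function is nondecreasing, equals 1 on $A(a,B)$, and does not depend on the coordinates in $S(B)$. By (5) and (6), its mean is at most $8p2^\ell$.

Fix $x\in A(a,B)$. The function $H_x(\xi)=\sum_yK_{\omega_\xi}(x,y)\phi(y,\ell)$ goes from $\Psi_{a,B}(x)$ to $\Phi_B(x)$ and involves only points $y\in\mathscr K(B)$. It is multilinear in the retention probabilities (2), so

$$H_x'(\xi)=\sum_{j\notin S(B):\,x_j=1}\frac{\mathrm d\log\kappa_j(x)}{\mathrm d\xi}\sum_{y:\,y_j=1}K_{\omega_\xi}(x,y)\big(\phi(y,\ell)-\phi(y^j,\ell)\big).\tag{8}$$

In each nonzero term, both $y$ and $y^j$ lie in $\mathscr K(B)\subseteq\mathscr H_\ell$.

The numerator and the denominator of $\kappa_j(x)$ each have the form $(1-\xi)b_0+\xi b_1$. Here $b_0,b_1\in[4^{-m},1]$, because $x$ belongs to both events and every coordinate value has probability at least $1/4$. Hence

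$$\Big|\frac{\mathrm d\log\kappa_j(x)}{\mathrm d\xi}\Big|\le\Lambda(\xi):=2\min\Big\{4^m,\frac1{\min\{\xi,1-\xi\}}\Big\},\qquad\int_0^1\Lambda=4\Big(1+\log\frac{4^m}2\Big)\le7m.$$

The bound $\Lambda$ does not depend on $x$. We may therefore take absolute values in (8), sum over $x$ using Lemma 1, and integrate in $\xi$. This gives

$$\sum_{x\in A(a,B)}\mu(x)|\Psi_{a,B}(x)-\Phi_B(x)|\le56mp\sum_{y\in\mathscr K(B)}2^\ell\mu(y)\sum_{j\notin S(B):\,y_j=1}|\phi(y,\ell)-\phi(y^j,\ell)|.$$

By disjointness of the cells for each $a$, the second differences in (7) contribute at most $56mMp\,V_2(\phi)$. This proves (4). □

### 3.3 Analysis of the Algorithm

The chain's state space may be much larger than the sets $\mathscr H_\ell$, and Lemma 2 does not say that the chain mixes. We work instead with its probability of returning to the root.

*Proof of Theorem 1.* A run has $T$ steps on average, and one pass through the network computes all the values $D_g(y)$. This gives the cost bound.

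*Step 1: return probabilities.* Fix the thresholds, and let $h(v)$ be the probability that a run from $v$ ends at $o$. By the memoryless stopping rule, $h(v)\le h(o)$ and $h(o)\ge1/(T+1)$. By reversibility, a run from $o$ ends at $v$ with probability $\pi(v)h(v)$.

Conditioning on the first step gives $h+T(h-Ph)=\mathbb 1_{\{o\}}$. Consequently, $h$ maximizes the concave functional

$$J(\phi)=2\phi(o)-\sum_v\pi(v)\phi(v)^2-T\mathscr D(\phi),\qquad \mathscr D(\phi)=\sum_{\{v,v'\}}\pi(v)P(v,v')\big(\phi(v)-\phi(v')\big)^2.$$

The same equation shows that

$$h(o)=J(h)=\sum_v\pi(v)h(v)^2+T\mathscr D(h).\tag{9}$$

*Step 2: what the trials estimate.* A trial keeps the state $v=(y,\ell)$ with probability $\nu(v)/R$, where

$$\nu(y,\ell)=2^\ell\mu(y)\,\psi(h(y,\ell)),\qquad\psi(z)=\sum_{i=1}^Riz^2(1-z)^{i-1}.$$

Set $\nu=0$ on non-states. The number $\psi(z)$ is the probability that the second success of Bernoulli$(z)$ trials occurs by trial $R+1$. The time of that success has mean $2/z$. Markov's inequality and the formula for $\psi$ give

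$$1-\frac2{Rz}\le\psi(z)\le\min\{1,R^2z^2\}.\tag{10}$$

An empirical distribution function based on $Q$ samples has uniform error above $t$ with probability at most $2e^{-2Qt^2}$ (Massart 1990). Apply this with $t=\eta/(2R)$ for each $(g,\ell)$ and each round, conditionally on the earlier rounds. The sampled variable is $D_g(y)$ if the trial keeps a state $(y,\ell)$ at level $\ell$, and $\infty$ otherwise. With probability at least $1-\delta$, every round then satisfies

$$|\widehat\nu(\Sigma)-\nu(\Sigma)|\le\eta\tag{11}$$

for all sets $\Sigma$ defined by fixing a level and restricting one $D_g$ to an interval. We work on this event from now on.

*Step 3: updates are safe and make progress.* We claim that $F_g(\tau_{g,\ell})\ge2^{-\ell}$ always holds. This is true initially. Suppose that the algorithm lowers $\tau_{g,\ell}$ from $\tau$ to $d$. Each of the sets

$$\Sigma_1=\{(y,\ell):D_g(y)\le d\},\qquad\Sigma_2=\{(y,\ell):d\le D_g(y)<\tau\}$$

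has $\widehat\nu$-measure at least 2, and hence $\nu$-measure at least 1. By (10), $2^\ell F_g(d)\ge\nu(\Sigma_1)\ge1$, which proves the claim. In particular, $(y,\ell)$ is a state in every round whenever $y\in\mathscr H_\ell$.

The update lowers $\pi(y,\ell)$ by $2^\ell\mu(y)$ on $\Sigma_2$. It increases none of the conductances $\pi(v)P(v,v')$ with $v\ne v'$. Indeed, these equal $\min\{\pi(v),\pi(v')\}/(m+2)$ between neighboring non-root states, and $\mu(y)/(m+2)$ between $o$ and a state $(y,1)$. Using the old $h$ as a test function in the new functional $J$, we obtain from (9) and (10) that

$$h_{\mathrm{new}}(o)\ge h(o)+\sum_{(y,\ell)\in\Sigma_2}2^\ell\mu(y)h(y,\ell)^2\ge h(o)+R^{-2}.$$

Since $0<h(o)\le1$, there are fewer than $R^2$ updates. Thus some round reaches line 4 of the algorithm.

*Step 4: the final return probability.* In that round, (11) gives

$$\sum_{v\ne o}\pi(v)\psi(h(v))=\sum_{g,\ell}\nu\{(y,\ell):D_g(y)<\tau_{g,\ell}\}\le5NL.$$

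The set $\mathscr W=\{v:h(v)\ge4/R\}$ contains $o$, and $\psi(h)\ge1/2$ on it. Hence $\pi(\mathscr W)\le11NL$.

Let $\partial\mathscr W$ be the set of $v\in\mathscr W$ from which the chain can move to some $v'\notin\mathscr W$. For such a pair, $v'\ne o$, and the definition of the chain gives $P(v',v)\ge1/(3N(m+2))$. Also $h(v')\ge P(v',v)h(v)/2$. It follows that $h\le24N(m+2)/R$ on $\partial\mathscr W$.

A run from $o$ that ends outside $\mathscr W$ must visit $\partial\mathscr W$. At its first visit to $\partial\mathscr W$, a run stops with probability $1/(T+1)$. Therefore,

$$\mathsf P(\text{the run ends outside }\mathscr W)\le(T+1)\sum_{v\in\partial\mathscr W}\pi(v)h(v)\le\frac{264(T+1)(m+2)N^2L}R=\frac12.$$

Thus $1/2\le\sum_{v\in\mathscr W}\pi(v)h(v)\le11NL\,h(o)$, that is,

$$h(o)\ge\frac1{22NL}.\tag{12}$$

*Step 5: accuracy.* By (10) and (11), $\widehat\nu(A\times\{\ell\})-\eta\le2^\ell p$ for every $\ell$, so $0\le\widehat p\le p$. This proves the theorem if $p<2^{-L}$. Assume now that $p\ge2^{-L}$.

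By (3), the coefficients $2^\ell\mu(y)$ of the differences in $V_1+V_2$ sum to at most $(m+1)NL$. The differences belong to distinct pairs of neighboring states, and each coefficient is at most $2(m+2)$ times the conductance of its pair. The Cauchy–Schwarz inequality and (9) give

$$V_1(h)+V_2(h)\le(m+2)\sqrt{2NL\,\mathscr D(h)}\le(m+2)\sqrt{2NL\,h(o)/T}.$$

By Lemma 2, (12), and the choice of $T$,

$$\sum_{x\in A}\mu(x)|h(x,\ell^\star)-h(o)|\le\eta\,p\,h(o).$$

Hence $h(x,\ell^\star)\ge h(o)/2$ on a subset of $A$ of measure at least $(1-2\eta)p$. On this subset, $\psi(h(x,\ell^\star))\ge1-88NL/R\ge1-\eta$. It follows that $\nu(A\times\{\ell^\star\})\ge(1-3\eta)2^{\ell^\star}p$. Finally, $2^{-\ell^\star}\le2p$ and (11) yield

$$\widehat p\ge(1-3\eta)p-2\eta2^{-\ell^\star}\ge(1-\varepsilon)p.\qquad\square$$

## 4 ADAPTIVE SAMPLING FOR DYNAMIC PROGRAMS

We return to the setting of Section 2. A *derivation* of a gate is a tree obtained by unfolding the program, keeping one input at each minimum and both inputs at each sum. Its cost is the sum of its leaves, and the value of a gate is the least cost of its derivations. A derivation is *simple* if no variable occurs in it twice.

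**Lemma 3** Assume (A2). For every derivation $\Delta$ of the output and every $\mathbf w\in I^n$, there is a simple derivation of the output that uses only variables of $\Delta$ and costs no more than $\Delta$ at $\mathbf w$.

*Proof of Lemma 3.* By (1), lowering one coordinate by $t$ lowers $f$ by at most $t$. If $I=\mathbb R$, a derivation that repeats $w_e$ would contradict this as $w_e\to-\infty$, so $\Delta$ is itself simple.

If $I=[0,\infty)$, let $\mathbf w^t$ have coordinates $w_e+t$ on the variables of $\Delta$ and $1/t$ elsewhere, where $t>0$. A cheapest derivation at $\mathbf w^t$ is simple, because slightly lowering a repeated variable would lower $f$ at least twice as fast. For small $t$, it uses only variables of $\Delta$. There are finitely many derivations, so one of them is cheapest along a sequence $t\downarrow0$. Passing to the limit completes the proof. □

We turn derivations into paths by the classical stack evaluation of expression trees (Sethi and Ullman 1970). For $r\ge2$, the network $\mathscr N_r$ has as nodes the lists of at most $r$ gates. Its source is the list containing only the output, and its sink is the empty list. A list with first gate $g$ has the following outgoing arcs.

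- If $g$ is the variable $w_e$, an arc of length $w_e$ deletes $g$.
- If $g$ has a derivation without variables, an arc deletes $g$. Its length is the least cost of such a derivation, found by evaluating the program with all variables equal to $\infty$.
- If $g$ is a minimum, arcs of length zero replace it by either input.
- If $g$ is a sum, arcs of length zero replace it by both inputs, in either order, provided that the new list has at most $r$ gates.

The network has at most $(G+1)^r$ nodes and bounded out-degree. It is acyclic, since the sum of $3^i$ over the indices $i$ of the listed gates decreases along every arc. Each source–sink path spells out a derivation of the output with the same cost.

Call $r$ *sufficient* if every simple derivation of the output is matched by a source–sink path that uses the same variables, once each, and has no larger cost. For an incremental program, $r=2$ is sufficient: at each sum, process the variable or constant first.

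For any program, $r=2+\lfloor\log_2n\rfloor$ is sufficient. To see this, delete variable-free parts in one step, and at each sum process first the part with fewer variable leaves. By induction on its size, a derivation with $k\ge1$ variable leaves then needs at most $2+\lfloor\log_2k\rfloor$ list positions. Indeed, the part processed first has at most $k/2$ variable leaves, and only one further position is occupied while it is processed.

**Theorem 2** Suppose that (A1) and (A2) hold and that $r$ is sufficient. There is an algorithm that, with probability at least $1-\delta$, returns $\widehat p$ with

$$(1-\varepsilon)p-\lambda\le\widehat p\le p,\qquad p=\mathsf P(f(\mathbf W)\le\gamma).$$

Its expected cost is bounded by a fixed polynomial in $(G+1)^r$, $n$, $1/\varepsilon$, $\log(1/\lambda)$, and $\log(1/\delta)$, uniformly over $\gamma$ and the weight distributions. In particular, the dependence on $G$ is polynomial for incremental programs and $(G+1)^{O(\log 2n)}$ for all programs.

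*Proof of Theorem 2.* By Lemma 3 and the sufficiency of $r$, the shortest source–sink path in $\mathscr N_r$ has length $f(\mathbf w)$. For the same reasons, $\mathscr N_r$ has the following property.

- (S) For each $\mathbf w\in I^n$, every source–sink path can be replaced by one that is no longer at $\mathbf w$, uses only variables of the original path, and repeats none of them.

We first discretize the weights. Write $W_e=q_e(U_e)$ with independent uniform variables $U_e$. Let $\varrho=1-\varepsilon/(2n)$, and let $K$ be the least integer with $\varrho^K\le\lambda/(2n)$. Put $u_0=0$ and $u_k=\varrho^{K+1-k}$ for $k=1,\dots,K+1$. Define $W_e^+=q_e(u_k)$ if $u_{k-1}<U_e\le u_k$ with $k\le K$, and $W_e^+=\infty$ if $U_e>u_K$. Let $p^+$ be the probability that the shortest path under $\mathbf W^+$ has length at most $\gamma$.

Clearly $p^+\le p$. In the other direction, the original event is a decreasing set $\mathscr U\subseteq(0,1)^n$ of volume $p$. If $\mathbf U\in\varrho\mathscr U$ and all $U_e\ge u_1$, then each $U_e$ is below $u_K$ and is rounded up to at most $U_e/\varrho$. The event therefore still occurs after rounding. Hence

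$$p\ge p^+\ge\varrho^np-nu_1\ge(1-\varepsilon/2)p-\lambda/2.\tag{13}$$

We next represent $W_e^+$ by binary labels. Put $z_k=(u_k-u_{k-1})/(1-u_{k-1})$ for $k\le K$. We have $z_1=u_1\le1/2$. For $k\ge2$, we have $z_k\le1/2$ because $u_{k+1}-u_k\ge u_k-u_{k-1}$. Also $z_k\ge(1-\varrho)u_1$. Thus $z_k$ is a product of $\lfloor\log_2(1/z_k)\rfloor=O(\log(n/(\varepsilon\lambda)))$ numbers in $[1/4,1/2]$.

For each pair $(e,k)$, introduce a group of independent labels with these numbers as their probabilities. Replace every arc of length $w_e$ by $K$ parallel chains. The $k$th chain has total length $q_e(u_k)$ and carries the labels of group $(e,k)$, once each. The same groups are used for all occurrences of $w_e$. The first open chain is the $k$th with probability $u_k-u_{k-1}$. The length of the shortest open chain therefore has the law of $W_e^+$, and the resulting labeled network has target probability $p^+$.

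To verify (A3), take any source–sink path. For each variable it uses, select the shortest of the chains it takes for that variable, and let $w_e$ be the length of this chain. Apply (S), and route the new path through the selected chains. The result is simple, is no longer than the original path, and uses only its labels.

Theorem 1, applied with $\varepsilon/2$ and $\lambda/2$, and (13) now give the stated bounds. The cost bound follows from $K=O((n/\varepsilon)\log(n/\lambda))$. □

Suppose that the weights have finite supports and that all data are rational. Then $p$ is either zero or at least the product of the smallest atom probabilities of the $n$ weights. For incremental programs, Theorem 2 thus gives a fully polynomial randomized approximation scheme in the usual sense.

## 5 LOWER TAILS UNDER DISTRIBUTIONAL UNCERTAINTY

We now consider the robust bound studied for convex sets and their finite unions by Ahn and Zheng (2023); see also Ahn et al. (2026). Let $X_1,\dots,X_n$ be independent real random variables whose quantile functions $q_e$ can be evaluated. Let $W_e=\zeta_e(X_e)$, where each given function $\zeta_e:\mathbb R\to I$ is continuous and nondecreasing. The lognormal model is one example. The target set

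$$\mathscr E=\{\mathbf x:f(\zeta_1(x_1),\dots,\zeta_n(x_n))\le\gamma\}$$

is closed and decreasing. For a radius $\rho>0$ and an order $a\in\{1,2\}$, define

$$\alpha=\sup\big\{\mathsf P(\mathbf Y\in\mathscr E):\mathsf E\|\mathbf X-\mathbf Y\|^a\le\rho^a\big\}.$$

The norm is Euclidean, and the supremum is over all couplings of $\mathbf X$ with another random vector $\mathbf Y$. The coordinates of $\mathbf Y$ may be dependent.

**Theorem 3** In this setting, suppose that (A2) holds and that $r$ is sufficient. With probability at least $1-\delta$, an $(\varepsilon,\lambda)$-estimate of $\alpha$ can be computed at an expected cost polynomial in $(G+1)^r$, $n$, $1/\varepsilon$, $\log(1/\lambda)$, and $\log(1/\delta)$, uniformly over $\rho$.

*Proof of Theorem 3.* Let $d(\mathbf x)$ be the distance from $\mathbf x$ to $\mathscr E$, and put $\Gamma(z)=\mathsf P(d(\mathbf X)^a\le z)$. The duality theorem of Blanchet and Murthy (2019), applied to a closed set, gives

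$$\alpha=\inf_{z>0}\Big\{\frac{\rho^a}z+\overline\Gamma(z)\Big\},\qquad\overline\Gamma(z)=\mathsf E\Big[\Big(1-\frac{d(\mathbf X)^a}z\Big)_+\Big]=\frac1z\int_0^z\Gamma(t)\,\mathrm dt.\tag{14}$$

In this proof, let $\eta=\varepsilon/8$.

*Step 1: one neighborhood.* Fix $z>0$. Put $b_0=\lceil n/\eta\rceil$, $b=b_0+n$, and $t_i=z^{1/a}\sqrt{i/b_0}$. Let $\mathscr E_z$ be the set of $\mathbf x$ such that $(x_e-t_{i_e})_{e}\in\mathscr E$ for some nonnegative integers $i_e$ with sum at most $b$. Rounding up each squared displacement adds less than one unit per coordinate. Hence

$$\{d^a\le z\}\subseteq\mathscr E_z\subseteq\{d^a\le(1+\eta)z\}.$$

Add to the nodes of $\mathscr N_r$ a counter in $\{0,\dots,b\}$ that starts at zero, and identify all copies of the sink. An arc carrying variable $e$ may raise the counter by any feasible $i\ge0$, in which case its length is $\zeta_e(x_e-t_i)$. Other arcs leave the counter unchanged.

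This network has a source–sink path of length at most $\gamma$ exactly when $\mathbf x\in\mathscr E_z$. Given such a path, take $i_e$ to be the largest increment it uses for $e$, or zero if it does not use $e$. Conversely, given the $i_e$, take a shortest path at the shifted weights that repeats no variable.

Now repeat the proof of Theorem 2. The bound (13) applies because the event is decreasing in $\mathbf U$. The $k$th chain of an arc with increment $i$ gets length $\zeta_e(q_e(u_k)-t_i)$ and the labels of group $(e,k)$. In verifying (A3), keep the increment of each selected chain, so that the total increment does not increase. We obtain, with any prescribed confidence, an estimate satisfying

$$(1-\eta)\Gamma(z)-\eta\lambda\le\widehat\Gamma(z)\le\Gamma((1+\eta)z).\tag{15}$$

*Step 2: minimizing the dual.* Put $z_{-1}=0$ and $z_i=\eta\rho^a(1+\eta)^i$ for $i\ge0$. Let $i^\star$ be the first index with $z_{i^\star}\ge\rho^a/(\eta\lambda)$, so that $i^\star=O(\eta^{-1}\log(1/(\eta\lambda)))$. Compute (15) at $z_0,\dots,z_{i^\star}$, each with failure probability $\delta/(i^\star+1)$, and return

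$$\widehat\alpha=\min_{0\le i\le i^\star}\frac1{z_i}\Big(\rho^a+\sum_{j=0}^i(z_j-z_{j-1})\widehat\Gamma(z_j)\Big).$$

Since $\Gamma$ is nondecreasing, (14) and (15) give $\widehat\alpha\ge(1-\eta)\alpha-\eta\lambda$.

For the upper bound, the summand with $j=0$ is at most $\eta\rho^a$. For $j\ge1$ and $t\in[z_{j-1},z_j]$, we have $\widehat\Gamma(z_j)\le\Gamma((1+\eta)^2t)$. The $i$th candidate in the minimum is therefore at most

$$(1+\eta)^3\rho^a/z_{i+2}+\overline\Gamma(z_{i+2}).$$

Values $z<z_2$ can be omitted from (14), since they give $\rho^a/z>\rho^a/z_2>1$. For $z\ge z_2$, take the largest $i\le i^\star$ with $z_{i+2}\le z$. Then either $z_{i+2}\ge z/(1+\eta)$ or $\rho^a/z_{i+2}\le\eta\lambda$. As $\overline\Gamma$ is nondecreasing, taking the infimum over $z$ gives

$$\widehat\alpha\le(1+\eta)^4(\alpha+\eta\lambda)\le(1+\varepsilon)\alpha+\lambda.\qquad\square$$

## 6 EXAMPLES AND LIMITS

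### 6.1 Stochastic Networks

Let $(V,E)$ be a directed or undirected graph with independent nonnegative travel times. The Bellman–Ford recursion

$$d_k(v)=\min\Big\{d_{k-1}(v),\ \min_{e=(v,u)}\big(w_e+d_{k-1}(u)\big)\Big\},$$

with its infinite entries omitted, is an incremental program of size $O(|V||E|)$. It satisfies (A2) with $I=[0,\infty)$, because every walk contains a path with the same endpoints. Theorems 2 and 3 therefore estimate the nominal and robust probabilities of arriving on time in Section 6.2 of Ahn and Zheng (2023) at polynomial cost on every network. Weights in $\{0,1\}$ and $\gamma=0$ give two-terminal reliability.

Other problems need no new analysis. Stopping the recursion early imposes a limit on the number of edges. Recording the parity of a closed walk gives the shortest odd cycle, because every odd closed walk contains an odd cycle.

On an acyclic graph, (A2) holds with $I=\mathbb R$. Negating the weights then gives the probability that a project with independent activity times lasts at least a given duration.

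The recursion of Dreyfus and Wagner (1971) for Steiner trees with $k$ terminals is not incremental. However, if paths are extended one edge at a time, each derivation has fewer than $k$ non-incremental sums. The stack argument of Section 4, applied to these sums, shows that $r=O(\log 2k)$ is sufficient. The cost is thus polynomial for each fixed $k$.

### 6.2 Necessity of the 0/1 Structure

Condition (A2) allows a program to read a weight many times, but requires the optimum to be attained by a solution that uses it at most once. This requirement cannot be relaxed from once to twice.

**Proposition 1** Consider incremental programs in which every derivation uses each variable at most twice, with independent $\{0,1\}$-valued weights. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm estimates the probability $p$ that the output is zero within a factor of two, with success probability $3/4$, in time polynomial in the input size and $\log(1/p)$.

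*Proof of Proposition 1.* Let $(V,E)$ be a graph without isolated vertices. Introduce a variable $w_{v,e}$ for each incidence $v\in e$, and $\deg(v)-1$ further variables $w'_{v,i}$ for each vertex $v$. The function

$$\sum_{e=\{u,v\}}\min\{w_{u,e},w_{v,e}\}+\sum_{v\in V}\min\Big\{\sum_{e\ni v}w_{v,e},\ \sum_{i=1}^{\deg(v)-1}w'_{v,i}\Big\}$$

has an incremental program of linear size, obtained by carrying a running total through both branches of each minimum. Each derivation uses each variable at most twice.

Let $k$ be the least number of variables that must vanish for the output to be zero. Suppose that the vertices in $C$ use the first branch of their minimum. The second sum then needs $2|E|-|V|+|C|$ zeros, and each edge not covered by $C$ needs one more. Hence $k-2|E|+|V|$ is the minimum size of a vertex cover, which is NP-hard to compute (Karp 1972).

Let each of the $n$ variables vanish with probability $\theta=2^{-n-3}$. Then $\theta^k\le p\le2^n\theta^k$, so $\log_2(1/p)\le n(n+3)$. An estimate of $p$ within a factor of two determines $k$. □

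The direction of the tail also matters. Approximating the probability that two terminals are disconnected is #BIS-hard even in acyclic graphs (Feng and Guo 2024), so a polynomial counterpart of Theorem 2 for upper tails is not expected.

## 7 CONCLUSION

For 0/1 minimization problems with independent weights, a pure dynamic program suffices to estimate both the nominal and the Wasserstein-robust lower tail to relative accuracy. The cost is polynomial for incremental programs and quasi-polynomial in general. We have not proved a polynomial bound for all programs; the only superpolynomial loss is in the stack construction of Section 4. The exponents in Algorithm 1 are also large, so our results establish tractability and leave the design of a practical sampler open.
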